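# THE OPTIMAL MODULUS IN BRUCK'S INEQUALITY ON CONVEX SUBSETS OF $\ell_p$, $1<p<\infty$, $p\neq2,4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruck's inequality bounds the failure of a nonexpansive mapping to preserve a convex combination by its largest loss of pairwise distance. We prove that, for convex subsets of $\ell_p$ or $L_p$ of diameter at most one, with $1<p<\infty$ and $p\ne2,4$, the best modulus in this inequality is $\exp(-\exp(t^{-\max\{2,p/(p-1)\}}))$ as $t\to0$, up to a constant factor in the inner exponent. Both exclusions are necessary. A corresponding result holds in every infinite-dimensional uniformly convex space of power type whose type and cotype indices are not $(2,2)$ or $(2,4)$. For approximate fixed points and ergodic means of self-mappings of bounded closed convex sets, in uniformly convex spaces of power type, we avoid the inequality and obtain quasi-polynomial bounds.

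*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 46B20, 47H20, 47H25.

*Key words and phrases.* Nonexpansive mapping, Bruck's inequality, uniform convexity, nonexpansive semigroup, hybrid method.

---

Let $C$ be a bounded closed convex subset of a uniformly convex real Banach space $E$. A mapping $T:C\to E$ is *nonexpansive* if it does not increase distances. In 1981, Bruck [4] found a continuous, strictly increasing, convex function $\gamma$ with $\gamma(0)=0$ such that

$$\gamma\Big(\Big\|T\Big(\sum_{i=1}^n\lambda_ix_i\Big)-\sum_{i=1}^n\lambda_iTx_i\Big\|\Big)\le\max_{i,j}\big(\|x_i-x_j\|-\|Tx_i-Tx_j\|\big)\tag{1}$$

for every nonexpansive $T$ and every convex combination of points of $C$. Because $\gamma$ does not depend on $n$, this inequality is a basic tool of nonlinear ergodic theory; see, for instance, [4, 7]. It also underlies the hybrid method of Matsushita and Takahashi [10]. Atsushiba and Takahashi [1] extended that method to the means $T_{\mu_n}$ of a commutative nonexpansive semigroup:

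$$\begin{aligned}
C_n&=\overline{\rm co}\{z\in C:\|z-T_{\mu_n}z\|\le t_n\|x_n-T_{\mu_n}x_n\|\},\\
D_n&=\{z\in C:\langle x_n-z,J(x_1-x_n)\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap D_n}x_1.
\end{aligned}\tag{2}$$

Here $x_1\in C$, $0<t_n<1$, $J$ is the duality mapping and $P$ is the metric projection.

In a Hilbert space, Zarantonello's inequality [13] gives (1) with $\gamma(t)=t^2$ when $\operatorname{diam}C\le1$. In other spaces, Bruck's proof iterates a two-point estimate once for each point of a large sample. The resulting $\gamma$ is doubly exponentially small, even in $\ell_p$. Freund and Kohlenbach [5, 6] made Bruck's arguments explicit and derived quantitative ergodic theorems from them. We know of no earlier result showing that a loss of this size is necessary.

We show that it is, and that Bruck's proof even gives the correct inner exponent. Let $1<p<\infty$ and $p\neq2,4$. We construct a single nonexpansive self-mapping of a bounded closed convex subset of $\ell_p$ for which (1) forces

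$$\gamma(t)\le\exp\big(-\exp\big(c\,t^{-\max\{2,\,p/(p-1)\}}\big)\big)$$

for small $t$ (Theorem 2.5). In $L_4$, a singly exponential modulus suffices (Theorem 2.6), although we do not determine the best one there.

The construction uses the fact that the right side of (1) sees only the edges of a simplex. A linear contraction can preserve all edges and shorten the other directions. We perturb it so that a small loss of length on one face pays for a much larger displacement on faces of slightly higher dimension.

In Section 3, we transfer the result to other Banach spaces. We also show that the estimates needed for (2) can be proved without (1). In uniformly convex spaces of power type, this gives a quasi-polynomial rate of asymptotic regularity for Cesàro means, for which the bound in [6, Theorem 9] is a tower of four exponentials.

## 1. Preliminaries

All spaces are real. We write $L_p=L_p[0,1]$, $r'=r/(r-1)$, $t_+=\max\{t,0\}$ and $t^{\langle a\rangle}=|t|^a\operatorname{sgn}t$. We denote by $e_1,\dots,e_n$ the unit vectors of $\mathbb R^n$ and by $\Delta_n$ their convex hull. The letters $c$ and $K$ stand for positive constants which may change from line to line. They depend only on $p$, or on the exponents and constants in (3) and (4).

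A Banach space $E$ is *$q$-uniformly convex*, where $2\le q<\infty$, if

$$\Big\|\frac{x+y}2\Big\|^q+c\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2\qquad(x,y\in E).\tag{3}$$

Equivalently, its modulus of convexity has power type $q$; see [2]. The space has *type* $r\in(1,2]$ if

$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^r\le K\sum_i\|x_i\|^r\tag{4}$$

for all finite families $\{x_i\}$, where the $\varepsilon_i$ are independent random signs. Every uniformly convex space has some type $r>1$ and finite cotype. The spaces $\ell_p$ and $L_p$, $1<p<\infty$, are $\max\{p,2\}$-uniformly convex and have type $\min\{p,2\}$.

A space $Y$ is *finitely representable* in $E$ if its finite-dimensional subspaces embed linearly in $E$ with distortion arbitrarily close to $1$. For example, $L_p$ is finitely representable in $\ell_p$.

For a convex set $C$, a mapping $T:C\to E$, $x\in C^n$ and $\lambda\in\Delta_n$, we define the *gap* and the *defect* by

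$$\operatorname{gap}(T,x,\lambda)=\Big\|T\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_iTx_i\Big\|,\qquad
\operatorname{def}(T,x)=\max_{i,j}\big(\|x_i-x_j\|-\|Tx_i-Tx_j\|\big).$$

Let $\omega_{E,n}(\delta)$ be the supremum of the gap over all convex $C\subset E$ of diameter at most $1$, all nonexpansive $T:C\to E$, all $\lambda\in\Delta_n$ and all $x\in C^n$ with defect at most $\delta$. In this setting, gaps and defects never exceed $1$. Put

$$\omega_E(\delta)=\sup_n\omega_{E,n}(\delta).$$

The first lemma is Bruck's argument [3, 4], with the exponents recorded.

**Lemma 1.1.** *If $E$ is $q$-uniformly convex and $0\le\delta\le1$, then*

$$\omega_{E,2}(\delta)\le K\delta^{1/q}\qquad\text{and}\qquad\omega_{E,n}(\delta)\le Kn\,\delta^{q^{-n}}.$$

*Proof.* Let $z=(1-\lambda)x+\lambda y$, where $0<\lambda\le\frac12$ and $0<d=\|x-y\|\le1$. The vectors

$$a=\frac{Tz-Tx}{\lambda d},\qquad b=\frac{Ty-Tz}{(1-\lambda)d}$$

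have norm at most $1$. By (3),

$$\|Ty-Tx\|=d\,\Big\|2\lambda\frac{a+b}2+(1-2\lambda)b\Big\|\le d-c\lambda d\|a-b\|^q.$$

The gap equals $\lambda(1-\lambda)d\|a-b\|$, so its $q$th power is at most $\lambda d\|a-b\|^q$. This proves the first estimate.

Choose $K_0\ge1$ such that $\varphi(\delta)=K_0\delta^{1/q}$ dominates $\min\{1,\delta+2\omega_{E,2}(\delta)\}$ for all $\delta\ge0$. Suppose that $x_1,\dots,x_n$ have defect at most $\delta$ and that $\lambda_n<1$. Put $z_i=(1-\lambda_n)x_i+\lambda_nx_n$ for $i<n$. Then

$$\|Tz_i-Tz_j\|\ge(1-\lambda_n)\|Tx_i-Tx_j\|-2\omega_{E,2}(\delta),$$

so the $z_i$ have defect at most $\varphi(\delta)$. Since $\sum_i\lambda_ix_i=\sum_{i<n}\lambda_i(1-\lambda_n)^{-1}z_i$, we obtain

$$\omega_{E,n}(\delta)\le\varphi(\delta)+\omega_{E,n-1}(\varphi(\delta)).$$

The $k$th iterate of $\varphi$ is at most $K_0^2\delta^{q^{-k}}$, and the second estimate follows. □

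The next lemma is the sampling argument of Maurey [12] and Bruck [4].

**Lemma 1.2.** *Let $E$ have type $r$, let $C\subset E$ be convex with diameter at most $1$, and let $T:C\to E$ be nonexpansive. For $x\in C^n$, $\lambda\in\Delta_n$ and $k\ge1$, there are indices $i_1,\dots,i_k$, not necessarily distinct, such that*

$$\Big\|\sum_i\lambda_ix_i-\frac1k\sum_jx_{i_j}\Big\|+\Big\|\sum_i\lambda_iTx_i-\frac1k\sum_jTx_{i_j}\Big\|\le Kk^{-1/r'}.$$

*If $E$ is also $q$-uniformly convex, then, for all sufficiently small $\delta>0$,*

$$\omega_E(\delta)\le K\big(\log\log(1/\delta)\big)^{-1/r'}.\tag{5}$$

*Proof.* Choose the indices independently with law $\lambda$. By symmetrization and (4), each of the two norms has expectation at most $Kk^{-1/r'}$; see [9, Proposition 9.11]. This gives the first assertion. Together with Lemma 1.1, it yields

$$\omega_E(\delta)\le Kk^{-1/r'}+Kk\,\delta^{q^{-k}}.$$

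Take $k=\lfloor\log\log(1/\delta)/(2\log q)\rfloor$. Then $\delta^{q^{-k}}\le\exp(-\sqrt{\log(1/\delta)})$, and (5) follows. □

We shall also use the following theorem of Maurey and Pisier [11], which incorporates Krivine's theorem [8].

**Lemma 1.3.** *Let $E$ be an infinite-dimensional Banach space. Let $p(E)$ be the supremum of its types and $q(E)$ the infimum of its cotypes. Then $\ell_{p(E)}$ and $\ell_{q(E)}$ are finitely representable in $E$.*

## 2. Optimality theorem

In this section, we prove that (5) is sharp. Until Theorem 2.6, we fix

$$1<p<\infty,\qquad p\ne2,4,\qquad r=\min\{p,2\}.$$

The integer $N$ is large, and no constant depends on it. For $w\in\mathbb R^N$, let $\tau(w)$ be the $\ell_r$ norm of what remains of $w$ after two coordinates of largest absolute value are deleted.

We need three lemmas. The first provides the linear contraction.

**Lemma 2.1.** *There are linear mappings $L_+,L_-:\mathbb R^N\to L_p$ such that*

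$$\|L_+(e_i-e_j)\|=\|L_-(e_i-e_j)\|\le K\qquad\text{for all }i,j,$$

*and*

$$\|L_+w\|^p-\|L_-w\|^p\ge\tau(w)^r\qquad\text{whenever }\|w\|_r=1.$$

*Proof.* Let $\mathcal P$ be the set of functions $w\mapsto\|Lw\|^p$, where $L:\mathbb R^N\to L_p$ is linear. It contains $\|w\|_p^p$. It is a convex cone, because $L_p\oplus_pL_p$ is isometric to $L_p$.

Let $\xi_1,\xi_2,\dots$ be independent random variables which take the values $2$ and $-1$ with probabilities $\frac13$ and $\frac23$. Then $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=\mathbb E\xi_i^3=2$. For $w\ne0$, put

$$x_i=\frac{w_i^2}{\|w\|_2^2},\qquad Z=\sum_ix_i\xi_i\in[-1,2].$$

For $0\le t\le\frac12$, let $f_t(z)=(1+tz)^{p/2}$. If the $g_i$ are standard Gaussian variables, independent of each other and of the $\xi_i$, then

$$\|w\|_2^p\,\mathbb Ef_t(Z)=\frac1{\mathbb E|g_1|^p}\,\mathbb E\Big|\sum_iw_i\sqrt{1+t\xi_i}\,g_i\Big|^p.\tag{6}$$

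So this function of $w$ belongs to $\mathcal P$.

The curve $t\mapsto f_t$ is smooth in $C^2[-1,2]$, and its $k$th derivative at $0$ is $k!\binom{p/2}kz^k$. Since $p\ne2,4$, the coefficient is nonzero for $k\le3$. Hence the closed linear span of the $f_t$ in $C^2[-1,2]$ contains $P(z)=\frac12(z^3-z^2)+\frac14$. For this polynomial,

$$\mathbb EP(Z)=\sum_ix_i^3-\sum_ix_i^2+\frac14=\sum_ix_i\Big(x_i-\frac12\Big)^2.$$

By symmetry, we may assume that $x_1\ge x_2\ge\cdots$. Put

$$y=\sum_{i\ge3}x_i,\qquad\theta=y+(x_1-x_2)^2,\qquad Z^*=\frac{\xi_1+\xi_2}2.$$

Since $x_i\le\frac13$ for $i\ge3$, we have $y\le36\,\mathbb EP(Z)$. If $y\ge\frac12$, then $\theta\le3y$. If $y<\frac12$, then $x_1\ge\frac14$, and the identity $x_1-x_2=2(x_1-\frac12)+y$ gives $(x_1-x_2)^2\le32\,\mathbb EP(Z)+y$. Thus

$$\mathbb EP(Z)\ge c\theta,\qquad\mathbb EP(Z^*)=0.\tag{7}$$

For any $f\in C^2[-1,2]$, symmetry and independence give

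$$\mathbb E\big[f'(Z^*)(Z-Z^*)\big]=-y\,\mathbb E\big[f'(Z^*)\xi_1\big].$$

Also, $|Z-Z^*|\le2(x_1-x_2+2y)$. Taylor's formula therefore yields

$$|\mathbb Ef(Z)-\mathbb Ef(Z^*)|\le K\|f\|_{C^2}\,\theta.\tag{8}$$

Choose a finite linear combination $f$ of the $f_t$, independently of $N$, so close to $P$ that (7), together with (8) applied to $f-P$, gives $\mathbb Ef(Z)-\mathbb Ef(Z^*)\ge c\theta$. Define

$$D_0(w)=\|w\|_2^p\big(\mathbb Ef(Z)-\mathbb Ef(Z^*)\big).$$

By (6) and $f_0=1$, the function $D_0$ is a difference of two members of $\mathcal P$, each bounded by $K\|w\|_2^p$. It vanishes at every $e_i-e_j$, and $D_0(w)\ge c\|w\|_2^p\theta$.

If $p>2$ and $\|w\|_2=1$, then $\tau(w)^2=y\le\theta$. So a multiple of $D_0$ has the required properties.

If $p<2$, put $D_1(w)=\|w\|_p^p-2^{1-p/2}\|w\|_2^p$, which also vanishes at every $e_i-e_j$. On $[0,1]$, the function $t^{p/2}$ differs from its tangent at $\frac12$ by at most $K(t-\frac12)^2$. Hence

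$$D_1(w)=\tau(w)^p+\|w\|_2^p\big(x_1^{p/2}+x_2^{p/2}-2^{1-p/2}\big)\ge\tau(w)^p-K\|w\|_2^p\theta.$$

The sum of $D_1$ and a large multiple of $D_0$ has the required properties. □

We now fix, in terms of $p$ only,

$$\rho=\frac{1+r}2,\qquad d=\frac{p+8}{r-1},\qquad\text{an integer }m\ge\frac{d+p+2}{r-1}.$$

For $u\in\Delta_N$, put

$$\sigma(u)=\sum_i\min\{u_i,2/N\}.$$

This function equals $2/N$ at the vertices and $1$ at the barycenter. We call $u$ *regular* if none of its coordinates equals $2/N$.

Our first nonlinear mapping fixes the vertices and moves the barycenter. Define $\Phi:\Delta_N\to\ell_r^N$ by

$$\Phi(u)=u+\alpha(\sigma(u))\chi(u),\qquad\alpha(t)=8^{-1/(r-1)}\Big(t-\frac12\Big)_+^m,\qquad\chi(u)_i=\Big(\frac2N-u_i\Big)_+.$$

**Lemma 2.2.** *There is a constant $K_1$ such that, for regular $u\in\Delta_N$ and $\|w\|_r=1$,*

$$\|\Phi'(u)w\|_r^p\le1+K_1\tau(w)^r+K_1N^{-d-p-2}\,\mathbf 1_{\{\sigma(u)>1/2\}}.$$

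*Proof.* Write $\tau=\tau(w)$, and evaluate $\alpha$ and $\alpha'$ at $\sigma(u)$. Then $4\alpha^r\le\alpha/2$ and $0\le\alpha'\le1$. Let $I=\{i:u_i<2/N\}$, and let $w_I$ be the restriction of $w$ to $I$. We have

$$\Phi'(u)w=w-\alpha w_I+\alpha'\Big(\sum_{i\in I}w_i\Big)\chi(u).$$

Put

$$A=N^{-1/r'}\sum_{i\in I}|w_i|,\qquad B=N^{-1/r}\sum_{i\in I}|w_i|^{r-1}.$$

We apply the scalar inequality $|a+b|^r\le|a|^r+ra^{\langle r-1\rangle}b+2|b|^r$ in each coordinate. Since $0\le\chi(u)_i\le2/N$, this gives

$$\|\Phi'(u)w\|_r^r\le1-(r\alpha-4\alpha^r)\|w_I\|_r^r+K\alpha'(AB+A^r).$$

Let $z\le1$ be the $\ell_r$ norm of the part of $w_I$ on the two coordinates deleted in the definition of $\tau$. By Hölder's inequality,

$$A\le2N^{-1/r'}z+\tau,\qquad B\le2N^{-1/r}z^{r-1}+\tau^{r-1}.$$

Since $1/(r-1)\ge r-1$, both $A^r$ and $B^{r'}$ are at most $K(N^{1-r}z^r+\tau^r)$. By Young's inequality, so is $AB$. Therefore

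$$\|\Phi'(u)w\|_r^r\le1+K\tau^r+\Big(K\alpha'N^{1-r}-\frac\alpha2\Big)z^r.$$

The last bracket is positive only if $0<\sigma(u)-\frac12<2KmN^{1-r}$. In that case it is at most $KN^{-(r-1)m}\le KN^{-d-p-2}$. The error terms are bounded, so raising to the power $p/r$ changes only the constant. □

The next mapping absorbs the last term in Lemma 2.2, at a doubly exponentially small cost at the vertices. Put

$$R(t)=\rho^{N(1-2t)/8},\qquad\beta(t)=N^{-d}e^{-R(t)}\qquad(t\in\mathbb R).$$

For $k<l$, define

$$\sigma_{kl}(u)=\sum_{i\ne k,l}\min\{u_i,2/N\},\qquad a_{kl}(u)=\frac{\beta(\sigma_{kl}(u))\,u_k}{2^{p-1}-2}.$$

Note that $\sigma_{kl}$ is constant in the direction $e_k-e_l$. Define $G:\Delta_N\to\ell_p^{3\binom N2}$ by

$$G(u)=N^{-1/p}\big(u_k-u_l-a_{kl}(u),\ \ u_k+a_{kl}(u),\ \ u_l-a_{kl}(u)\big)_{k<l}.$$

Let $G_0$ be the linear mapping obtained by omitting the terms $a_{kl}$.

**Lemma 2.3.** *Let $N$ be sufficiently large and let $u\in\Delta_N$ be regular. If $\sum_iw_i=0$ and $\|w\|_r=1$, then*

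$$\|G'(u)w\|_p^p\le\|G_0w\|_p^p+\tau(w)^r-e^{-2}N^{-d-p-1}\,\mathbf 1_{\{\sigma(u)>1/2\}}.$$

*Proof.* Write $\tau=\tau(w)$, $R=R(\sigma(u))$ and $\beta_*=N^{-d}e^{-\rho R}$. Since $\sigma(u)-4/N\le\sigma_{kl}(u)\le\sigma(u)$, we have

$$R\le R(\sigma_{kl}(u))\le\rho R,\qquad\beta(\sigma_{kl}(u))\ge\beta_*.$$

Let $b_{kl}$ be the linear functional $a_{kl}'(u)$. From $0\le\beta'(t)\le NR(t)\beta(t)$, we obtain

$$|b_{kl}(v)|\le M\|v\|_1,\qquad\text{where }M=KN^{1-d}(1+R)e^{-R}.$$

In particular, $|b_{kl}(w)|\le MN\le1$ for large $N$. Because $\rho<r$, the function $(1+R)^re^{-(r-\rho)R}$ is bounded for $R\ge0$. Hence

$$M^r\le KN^{2-(r-1)d}\beta_*=KN^{-p-6}\beta_*.\tag{9}$$

The function $t^{\langle p-1\rangle}$ is Hölder continuous of order $r-1$ on bounded intervals. Thus

$$|a+b|^p\le|a|^p+pa^{\langle p-1\rangle}b+K|b|^r\qquad(|a|\le2,\ |b|\le1).$$

Applying this in each coordinate gives

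$$\|G'(u)w\|_p^p\le\|G_0w\|_p^p-\frac pN\sum_{k<l}b_{kl}(w)h_{kl}(w)+KN^3M^r,\tag{10}$$

where

$$h_{kl}(w)=(w_k-w_l)^{\langle p-1\rangle}-w_k^{\langle p-1\rangle}+w_l^{\langle p-1\rangle}.$$

Let $i,j$ be the two indices deleted in the definition of $\tau$, with $|w_i|\ge|w_j|$. Put $v=w_i(e_i-e_j)$. We have $|w_i|\ge1/N$. Since the coordinates of $w$ sum to zero, we also have $\|w-v\|_1\le2N\tau$.

The function $h_{kl}$ vanishes whenever the $k$th or the $l$th coordinate vanishes. So $h_{kl}(v)=0$ unless $\{k,l\}=\{i,j\}$. For this one pair, $\sigma_{kl}$ is constant in the direction $v$, and

$$b_{kl}(v)=\frac{\beta(\sigma_{kl}(u))\,v_k}{2^{p-1}-2},\qquad h_{kl}(v)=(2^{p-1}-2)\,v_k^{\langle p-1\rangle}.$$

It follows that

$$\sum_{k<l}b_{kl}(v)h_{kl}(v)\ge\beta_*|w_i|^p\ge N^{-p}\beta_*.$$

For every pair $k<l$, using $\tau\le1$, we have

$$\begin{aligned}
|b_{kl}(w)h_{kl}(w)-b_{kl}(v)h_{kl}(v)|&\le|b_{kl}(w-v)|\,|h_{kl}(w)|+|b_{kl}(v)|\,|h_{kl}(w)-h_{kl}(v)|\\
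&\le KM\big(N\tau+(N\tau)^{r-1}\big)\le KMN\tau^{r-1}.
\end{aligned}$$

Replacing $w$ by $v$ in the sum in (10) therefore costs at most $KN^2M\tau^{r-1}$. By Young's inequality, this is at most $\tau^r+KN^4M^r$. Using (9), we conclude that, for large $N$,

$$\begin{aligned}
\|G'(u)w\|_p^p&\le\|G_0w\|_p^p+\tau^r+\big(KN^{-p-2}-pN^{-p-1}\big)\beta_*\\
&\le\|G_0w\|_p^p+\tau^r-N^{-p-1}\beta_*.
\end{aligned}$$

Finally, if $\sigma(u)>\frac12$, then $R<1$ and so $\beta_*\ge e^{-2}N^{-d}$. □

We now combine the three lemmas.

**Theorem 2.4.** *Let $1<p<\infty$, $p\ne2,4$ and $r=\min\{p,2\}$. Let $E$ be a Banach space in which $\ell_p$ is finitely representable. For every sufficiently large $N$, there are points $x_1,\dots,x_N\in E$, forming a set of diameter at most $1$, and a nonexpansive mapping $T:\operatorname{co}\{x_1,\dots,x_N\}\to E$ such that*

$$\max_{i,j}\big(\|x_i-x_j\|-\|Tx_i-Tx_j\|\big)\le\exp(-e^{cN})$$

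*and*

$$\Big\|T\Big(\frac1N\sum_ix_i\Big)-\frac1N\sum_iTx_i\Big\|\ge cN^{-1/r'}.$$

*Consequently, $\omega_E(\delta)\ge c(\log\log(1/\delta))^{-1/r'}$ for all sufficiently small $\delta>0$.*

*Proof.* The space

$$Y=\ell_r^N\oplus_p\ell_p^{3\binom N2}\oplus_pL_p$$

embeds isometrically in $L_p$. When $r=2$, the first summand is embedded by Gaussian variables. Put $\Lambda=(K_1+1)^{1/p}$, and define mappings into $Y$ by

$$Vu=(u,\ G_0u,\ \Lambda L_+u),\qquad W(u)=(\Phi(u),\ G(u),\ \Lambda L_-u).$$

The mapping $V$ is linear and injective.

Let $u$ be regular, $\sum_iw_i=0$ and $\|w\|_r=1$. Add the estimates of Lemmas 2.2 and 2.3 to $\Lambda^p$ times that of Lemma 2.1. The terms in $\tau(w)^r$ cancel, and $K_1N^{-d-p-2}\le e^{-2}N^{-d-p-1}$ for large $N$. Hence

$$\|W'(u)w\|\le\|Vw\|.$$

By homogeneity, this holds for every $w$ whose coordinates sum to zero. A segment joining two regular points has only finitely many nonregular points, and the regular points are dense in $\Delta_N$. Integration and continuity therefore give

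$$\|W(u)-W(\tilde u)\|\le\|Vu-V\tilde u\|\qquad(u,\tilde u\in\Delta_N).\tag{11}$$

Consider the vertices. Since $\|G_0e_i\|_p^p\le2$, Lemma 2.1 gives $\|Ve_i-Ve_j\|\le K_2$ for some constant $K_2\ge1$. We have $\Phi(e_i)=e_i$. Moreover, $a_{kl}(e_i)=0$ unless $k=i$, and $\sigma_{il}(e_i)=0$. Thus $\|G(e_i)-G_0e_i\|_p\le K\beta(0)$. The equality in Lemma 2.1 now yields

$$\|Ve_i-Ve_j\|-\|W(e_i)-W(e_j)\|\le K\beta(0)\le\eta,\qquad\text{where }\eta=\exp(-\rho^{N/8}).\tag{12}$$

At the barycenter $u^0$ of $\Delta_N$, we have $\sigma(u^0)=1$ and $\chi(u^0)=u^0$. The first component of $W$ shows that

$$\Big\|W(u^0)-\frac1N\sum_iW(e_i)\Big\|\ge\alpha(1)\|u^0\|_r=\alpha(1)N^{-1/r'}.\tag{13}$$

The ranges of $V$ and $W$ lie in a finite-dimensional subspace $Y_0$ of $Y$. Choose a linear mapping $U:Y_0\to E$ with $(1-\eta)\|y\|\le\|Uy\|\le\|y\|$. Put

$$x_i=K_2^{-1}UVe_i,\qquad T(K_2^{-1}UVu)=(1-\eta)K_2^{-1}UW(u)\quad(u\in\Delta_N).$$

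By (11), $T$ is nonexpansive. By (12), the defect is at most $3\eta\le\exp(-e^{cN})$. By (13), the gap at the barycenter is at least $cN^{-1/r'}$. For the last assertion, take $N=\lceil c^{-1}\log\log(1/\delta)\rceil$. □

Our main result follows.

**Theorem 2.5.** *Let $1<p<\infty$, $p\ne2,4$, and let $E$ be $\ell_p$ or $L_p$. Put $r'=\max\{2,p/(p-1)\}$. There are constants $c,K>0$, depending only on $p$, with the following properties.*

(i) *For all sufficiently small $\delta>0$,*

$$c\big(\log\log(1/\delta)\big)^{-1/r'}\le\omega_E(\delta)\le K\big(\log\log(1/\delta)\big)^{-1/r'}.$$

(ii) *For every convex $C\subset E$ of diameter at most $1$ and every nonexpansive $T:C\to E$, inequality (1) holds with $\gamma(0)=0$ and $\gamma(t)=\exp(-\exp(Kt^{-r'}))$ for $t>0$.*

(iii) *There are a bounded closed convex set $C\subset E$ and a nonexpansive mapping $T:C\to C$ such that every nondecreasing $\gamma$ satisfying (1) for this $T$ obeys*

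$$\gamma(t)\le\exp(-\exp(ct^{-r'}))$$

*for all sufficiently small $t>0$.*

*Proof.* Part (i) follows from Lemma 1.2 and Theorem 2.4.

For small defects, (ii) is a rearrangement of the upper bound in (i). Since gaps are at most $1$, enlarging $K$ covers the remaining defects.

For (iii), let $T_N:C_N\to E$, $N\ge N_0$, be the mappings of Theorem 2.4. After translations, we may assume that $0\in C_N$ and $T_N0=0$. Let $B$ be the closed unit ball of $\ell_p(E)$, and put

$$C'=\{(z_N)\in B:z_N\in C_N\text{ for all }N\},\qquad C=C'\times B.$$

Then $C$ is a bounded closed convex subset of $\ell_p(E)\oplus_p\ell_p(E)$, which is isometric to $E$. The formula

$$T\big((z_N),y\big)=\big(0,(T_Nz_N)\big)$$

defines a nonexpansive self-mapping of $C$. Applying (1) to points whose only nonzero component is $z_N$, we obtain

$$\gamma(cN^{-1/r'})\le\exp(-e^{cN})\qquad(N\ge N_0).$$

Given a small $t$, take $N=\lfloor(c/t)^{r'}\rfloor$ and use the monotonicity of $\gamma$. □

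The case $p=2$ must be excluded, since $\omega_{L_2}(\delta)\le\sqrt\delta$. So must the case $p=4$, because there a linear contraction which preserves the edges of a simplex preserves all distances in it.

**Theorem 2.6.** *If $E$ is $\ell_4$ or $L_4$, then $\omega_E(\delta)\le K(\log(1/\delta))^{-1/5}$ for all sufficiently small $\delta>0$.*

*Proof.* Let $H=\{w\in\mathbb R^5:\sum_iw_i=0\}$. We first show that a nonnegative quartic form $Q$ on $H$ which vanishes at every $e_i-e_j$ is zero. Its average over all permutations of the coordinates is a linear combination of $\sum_iw_i^4$ and $(\sum_iw_i^2)^2$. Since this average vanishes at $e_1-e_2$, it is a multiple of

$$\sum_iw_i^4-\frac12\Big(\sum_iw_i^2\Big)^2.$$

This expression is negative at $(1,1,-1,-1,0)$ and positive at $(3,-1,-1,-1,0)$. So the average is zero, and hence $Q=0$. By compactness and homogeneity, every quartic form $Q$ on $H$ therefore satisfies

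$$\max_{\|w\|_1=2}|Q(w)|\le K\Big(\max_{\|w\|_1=2}(-Q(w))_++\max_{i,j}|Q(e_i-e_j)|\Big).\tag{14}$$

Now let $T$ and $x_1,\dots,x_n$ be as in the definition of $\omega_{E,n}(\delta)$. Repeating points if necessary, assume that $n\ge5$. For $w\in\mathbb R^n$ with $\sum_iw_i=0$, consider the quartic form

$$Q(w)=\Big\|\sum_iw_ix_i\Big\|^4-\Big\|\sum_iw_iTx_i\Big\|^4.$$

We have $|Q(e_i-e_j)|\le4\delta$. Put $\eta=\delta^{4^{-5}}$. If $\|w\|_1=2$ and $w$ has at most five nonzero coordinates, we apply Lemma 1.1 to its positive and negative parts. Since $T$ is nonexpansive, this gives $Q(w)\ge-K\eta$.

By (14) and polarization, the symmetric four-linear form of $Q$ is at most $K\eta$ in absolute value on any four vectors of the form $e_i-e_1$. Expanding $w=\sum_iw_i(e_i-e_1)$, we get $|Q(w)|\le K\eta\|w\|_1^4$ without any restriction on the support. Thus

$$\Big\|\sum_iw_ix_i\Big\|-\Big\|\sum_iw_iTx_i\Big\|\le K\eta^{1/4}\qquad\Big(\sum_iw_i=0,\ \|w\|_1\le2\Big).\tag{15}$$

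Let $\varepsilon_k$ be the largest gap of an average of $2^k$ of the $x_i$, with repetitions allowed. Then $\varepsilon_0=0$. By (15), any two such averages have defect at most $d_k=K\eta^{1/4}+2\varepsilon_k$. Lemma 1.1, applied to their midpoint, gives $\varepsilon_{k+1}\le\varepsilon_k+Kd_k^{1/4}$. Since the $d_k$ are bounded, $d_{k+1}\le Kd_k^{1/4}$, and so $\varepsilon_k\le K\delta^{4^{-6-k}}$. By Lemma 1.2,

$$\omega_E(\delta)\le K\big(2^{-k/2}+\delta^{4^{-6-k}}\big).$$

Take the largest $k$ with $4^k\le(\log(1/\delta))^{4/5}$. □

## 3. Applications

In this section, $E$ is a $q$-uniformly convex Banach space for some $q<\infty$. We first show that, apart from two cases, the type of $E$ determines the order of its modulus.

**Theorem 3.1.** *Let $E$ be infinite-dimensional and $q$-uniformly convex. If $(p(E),q(E))$ is neither $(2,2)$ nor $(2,4)$, then*

$$\omega_E(\delta)=\big(\log\log(1/\delta)\big)^{-1+1/p(E)+o(1)}\qquad(\delta\to0).$$

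*Proof.* The upper bound is (5), applied with every $r\in(1,p(E))$. For the lower bound, use Lemma 1.3 and Theorem 2.4, with $p=p(E)$ if $p(E)<2$ and with $p=q(E)$ otherwise. □

The spaces $L_2$ and $L_4$ show that neither exception can be removed.

In the convergence proof for (2), inequality (1) is applied only to approximate fixed points of self-mappings. There one can use the classical resolvent to do far better than (1) allows. We do not claim that the following bounds are optimal. Put

$$F_\delta(T)=\{z\in C:\|z-Tz\|\le\delta\}.$$

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a $q$-uniformly convex space, with diameter at most $1$, and let $T:C\to C$ be nonexpansive. If $0<\delta<1$ and $z\in\overline{\rm co}\,F_\delta(T)$, then*

$$\|z-Tz\|\le K\exp\big(-c\sqrt{\log(1/\delta)}\big).$$

*Proof.* For $\lambda>0$ and $x\in C$, let $R_\lambda x$ be the fixed point of the contraction $y\mapsto(x+\lambda Ty)/(1+\lambda)$. The defining equation shows that $R_\lambda$ is nonexpansive and that

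$$\|R_\lambda x-x\|\le\lambda\|x-Tx\|,\qquad R_\lambda x\in F_{1/\lambda}(T).$$

Let $x,y\in F_\varepsilon(T)$ and $0<\eta\le1$, and take $\lambda=\eta^q/\varepsilon$. Then $R_\lambda$ moves $x$ and $y$ by at most $\eta^q$. By the two-point estimate of Lemma 1.1, it moves their midpoint by at most $K\eta$. So the midpoint lies within $K\eta$ of a point of $F_{\varepsilon\eta^{-q}}(T)$.

By induction, an average of $2^k$ points of $F_\delta(T)$ lies within $Kk\eta$ of a point of $F_{\delta\eta^{-qk}}(T)$. Take $\eta=2^{-k}$, and let $r>1$ be a type of the space. Lemma 1.2 gives

$$\|z-Tz\|\le K2^{-k/r'}+Kk2^{-k}+\delta\,2^{qk^2}.$$

Choose the largest integer $k\ge0$ with $2^{qk^2}\le\delta^{-1/2}$. □

We turn to semigroups, with the notation of [1]. Let $S$ be a semigroup, and let $\{T(t):t\in S\}$ be nonexpansive self-mappings of $C$ with $T(st)=T(s)T(t)$. Let $X$ be a space of bounded functions on $S$, with the supremum norm. We assume that $X$ contains the constants and all functions $t\mapsto\langle T(t)x,x^*\rangle$, and that it is invariant under the translations $(\ell_sf)(t)=f(st)$.

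A *mean* is a functional $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$. It defines a nonexpansive mapping $T_\mu:C\to C$ by $\langle T_\mu x,x^*\rangle=\mu_t\langle T(t)x,x^*\rangle$. The next theorem is a quantitative form of [1, Lemma 1.2], and it does not require commutativity.

**Theorem 3.3.** *Let $C$ be as in Theorem 3.2, let $\mu$ be a mean on $X$, and let $s\in S$. If $0<\delta<1$ and $\|\mu-\ell_s^*\mu\|\le\delta$, then*

$$\sup_{x\in C}\|T_\mu x-T(s)T_\mu x\|\le K\exp\big(-c\sqrt{\log(1/\delta)}\big).$$

*In particular, the Cesàro means $A_nx=\frac1n\sum_{k=0}^{n-1}T^kx$ of a nonexpansive mapping $T:C\to C$ satisfy*

$$\|A_nx-TA_nx\|\le K\exp\big(-c\sqrt{\log n}\big).$$

*Proof.* Put $U=T(s)$ and $n=\lceil\delta^{-1/2}\rceil$. Give $E^n$ the norm $(\frac1n\sum_k\|z_k\|^q)^{1/q}$. This space satisfies (3) with the same constant as $E$. By the inequalities of Kahane and Minkowski, it satisfies (4) with a constant independent of $n$. The mapping

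$$\widetilde U(z_0,\dots,z_{n-1})=(Uz_{n-1},Uz_0,\dots,Uz_{n-2})$$

is a nonexpansive self-mapping of $C^n$. Every vector $(y,Uy,\dots,U^{n-1}y)$ with $y\in C$ belongs to $F_{n^{-1/q}}(\widetilde U)$.

Fix $x\in C$ and put $z_k=T_{(\ell_s^*)^k\mu}x$. Then $(z_k)_{k<n}$ is the $\mu$-mean of the vectors $(U^kT(t)x)_{k<n}$. By the separation theorem, it lies in $\overline{\rm co}\,F_{n^{-1/q}}(\widetilde U)$. Moreover,

$$\|z_k-z_0\|\le\|(\ell_s^*)^k\mu-\mu\|\operatorname{diam}C\le k\delta.$$

Apply Theorem 3.2 to $\widetilde U$, and compare $(z_k)$ with the constant vector $(z_0,\dots,z_0)$. We obtain

$$\|z_0-Uz_0\|\le2n\delta+K\exp\big(-c\sqrt{\log n}\big),$$

which proves the first assertion. For a Cesàro mean of length $n\ge3$, one may take $\delta=2/n$. Enlarging $K$ covers $n=1,2$. □

Finally, we obtain a rate for the residuals of the hybrid method.

**Theorem 3.4.** *Let $C$ be as in Theorem 3.2. Suppose also that $E$ is smooth and $S$ is commutative. Let $\{x_n\}$ be generated by (2), where the $\mu_n$ are means on $X$. If $s\in S$ and $\delta_n=\max\{t_n,\|\mu_n-\ell_s^*\mu_n\|\}<1$, then*

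$$\|x_{n+1}-T(s)x_{n+1}\|\le K\exp\big(-c\sqrt{\log(1/\delta_n)}\big).$$

*Proof.* The point $z=x_{n+1}$ lies in $\overline{\rm co}\,F_{t_n}(T_{\mu_n})$, and

$$\|z-T(s)z\|\le2\|z-T_{\mu_n}z\|+\|T_{\mu_n}z-T(s)T_{\mu_n}z\|.$$

Apply Theorem 3.2 to the first term and Theorem 3.3 to the second. □
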